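# How Much Independence Does Source Discovery Need? A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker faces $D$ information sources, of which $R$ determine the expected rewards, and may consult $B\ge R$ of them before each action. Atan and van der Schaar give a logarithmic regret bound for independent sources and leave dependent sources open. We study $k$-wise independent sources. We take $D$ large and fix $R$, $B$, $k$, the numbers of actions and source values, and small positive lower bounds on the action gap and on the probability of each source value. Let $t=\max\{\lfloor k/2\rfloor,B-R\}$. If no relevance gap is assumed and $t<R$, the minimax regret over $N$ rounds is $\min\{N,\,D^R+\sqrt{ND^{R-t}}\}$ up to a factor $O(\ln^2N)$. For $t\ge R$ the square-root term disappears. Thus two orders of independence are worth one spare observation, and the two benefits do not add. If each relevant source shifts the marginal rewards by at least a small $\delta>0$, polylogarithmic regret is achievable exactly when $k\ge R+1$ or $B\ge2R$. We also determine the joint dependence on $N$, $D$ and $\delta$ up to the same factor, except when $k=R\ge2$ and $B<2R$.

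## I. Introduction

A clinician who can order only a few tests has to learn which tests matter and how to act on their results. In [Atan and van der Schaar, n.d.] this is modeled as a bandit problem with $R$ relevant sources among $D$. The algorithm proposed there, RS-UCB, scores each source by its marginal effect on the rewards. Its stated regret bound is logarithmic in the horizon and linear in $D$. The analysis requires independent sources, and the authors ask for an extension to dependent ones.

Dependence creates two difficulties. An irrelevant source can acquire a marginal effect. More seriously, a wrong set of sources can predict the best action almost perfectly, so that it is hard to reject even when the actions are well separated. The cost depends on how many such sets can coexist.

In this paper we measure independence by the largest $k$ such that any $k$ sources are independent. We also let the observation budget $B$ exceed $R$. All parameters other than $N$, $D$ and the relevance gap $\delta$ are fixed, including a positive action gap and a positive minimum probability for source values. The lower bounds take $D$ large and $\delta$ small. Our contributions are:

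- Without a relevance gap, we determine the minimax regret for every $k$ and $B$ up to a factor $O(\ln^2N)$. When $t=\max\{\lfloor k/2\rfloor,B-R\}<R$, it is $\Theta(\sqrt{ND^{R-t}})$ at long horizons, with no logarithmic loss.
- With a relevance gap and $B<2R$, we show that $(R+1)$-wise independence is the exact threshold for logarithmic regret. Under $R$-wise independence the minimax regret is $\Omega(\sqrt N)$. Yet for $B=R$ the observed source values then have the same law as under full independence.
- We find the joint dependence on $N$, $D$ and $\delta$, up to the same factor, outside the boundary case $k=R\ge2$, $B<2R$. For $2\le k<R$ the problem behaves as if there were $\min\{D,\delta^{-2}\}$ sources, plus a screening cost.
- For $R\ge2$ and $B<2R$, we show that no policy has logarithmic regret on every sequence of information vectors. Hence the almost-sure bound stated for RS-UCB cannot hold in that form.

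## II. Related Work

The closest work is [Atan and van der Schaar, n.d.], from which we take the model and the idea of screening by marginal effects. Its lower bound concerns two sources. The follow-up [Atan and van der Schaar, 2016] allows arbitrary dependence and observation costs, and gives regret $\tilde O(D^R\sqrt N)$ in our setting. Treating each decision rule as an arm gives $O(\sqrt{ND^R})$ by [Audibert and Bubeck, 2009]. Neither bound benefits from partial independence or spare observations.

Learning from a few attributes per example goes back at least to [Ben-David and Dichterman, 1998]. For prediction with limited expert advice, [Seldin et al., 2014] give adversarial rates. For strongly convex losses, [Saad and Blanchard, 2021] show that fast rates are possible with two experts per round and impossible with one. Our endpoint $B=2R$ is a bandit analogue of their result, and our duels use their idea of pairwise tests scaled by disagreement. We combine learners by an upper confidence index as in [Cutkosky et al., 2020], with a bonus proportional to $1/n$ like that of [Simchi-Levi et al., 2022].

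The construction of $k$-wise independent variables from BCH codes, and the orthogonality of their low-degree monomials, are classical [Alon et al., 1986]. Obtaining many constant-weight words by pigeonholing over cosets is also classical [Graham and Sloane, 1980]. Our change of measure follows the pattern of [Auer et al., 2002]. To our knowledge, the counting bound for arbitrary decision rules (Lemma 1) and the resulting regret rates are new.

## III. Problem Formulation

### A. Preliminaries

Source $d\in[D]$ takes values in a known set $\mathcal X_d$ with at most $M$ elements. The action set $\mathcal A$ has at most $K$ elements. Pairs $(x_n,y_n)$ of information vectors and reward vectors in $[0,1]^{\mathcal A}$ are drawn i.i.d. from an unknown law. We write $x_S$ for the restriction of $x$ to $S$, and $\mu_a(x)=\mathbb E(y_a\mid x)$.

In round $n$ the decision maker selects a set $O_n$ of at most $B$ sources and sees their values. It then chooses an action $a_n$ and sees only that action's reward. We assume $B\ge R\ge1$.

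### B. Assumptions

**Assumption 1.**

*(i) There is a set $\mathcal R$ of $R$ sources such that every $\mu_a$ is a function of $x_{\mathcal R}$, and no proper subset of $\mathcal R$ has this property.*

*(ii) Any $k$ or fewer sources are mutually independent.*

*(iii) Each value of each source has probability at least $p>0$. Almost surely, the mean of the best action $a^*(x)$ exceeds every other mean by at least $\Delta>0$.*

*(iv) $|\mathbb E(y_a\mid x_d=u)-\mathbb Ey_a|\ge\delta$ for all $d\in\mathcal R$, $a\in\mathcal A$ and $u\in\mathcal X_d$.*

Part (ii) is vacuous for $k=1$, and part (iv) is vacuous for $\delta=0$. The parameters $p,\Delta,\delta$ correspond to $p_{\min},\Delta_{\min},\delta_{\min}$ in the analysis of RS-UCB.

Positive constants $c,C$ depend only on $R,B,k,K,M,p,\Delta$ and may change from line to line. For the lower bounds we assume
$$K\ge2,\qquad M\ge4,\qquad p\le1/(8R),\qquad\Delta\le1/4.\tag{1}$$

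### C. Problem Definition

The regret of a policy is $\mathbb E\sum_{n\le N}[\mu_{a^*(x_n)}(x_n)-\mu_{a_n}(x_n)]$. Let $\mathrm{Reg}_N^*$ be its minimax value under Assumption 1. Policies know the horizon $N\ge2$ and the parameters of the assumption. Put
$$t=\max\{\lfloor k/2\rfloor,B-R\},\qquad L=\min\{D,\delta^{-2}\},\qquad G(\ell)=\ell^R+\mathbb I(t<R)\sqrt{N\ell^{R-t}},$$
where $1/0=\infty$. Corollary 1 will establish the rates in Table I.

| Case | Rate |
|---|---|
| $\delta=0$, or $k=1$ | $G(D)$ |
| $2\le k\le R-1$ | $DL+G(L)$ |
| $k=R\ge2$ | between $DL+L^R+\mathbb I(B<2R)\sqrt N$ and $DL+G(L)$ |
| $k\ge R+1$ | $\min\{D\delta^{-2},G(D)\}$ |

TABLE I: Minimax regret for large $D$ and small $\delta$, truncated at $N$, up to a factor $O(\ln^2N)$.

## IV. Shortlists and Duels for Relevance Discovery

A *rule* $\pi=(S,g)$ consists of a set $S$ of at most $R$ sources and a map $g:\prod_{d\in S}\mathcal X_d\to\mathcal A$. It is *reduced* if $g$ depends on each of its coordinates. Let $V(\pi)$ be its expected reward, let $V^*=\mathbb E\mu_{a^*(x)}(x)$, and define
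$$\mathrm{gap}(\pi)=V^*-V(\pi),\qquad\mathrm{err}(\pi)=\mathbb P(g(x_S)\ne a^*(x)).$$
Then $\mathrm{err}(\pi)\le\mathrm{gap}(\pi)/\Delta$. Some rule on $\mathcal R$ is optimal, and deleting its unused coordinates gives a reduced optimal rule.

Our algorithm, Shortlist or Duel (SD), uses three procedures. Let $\lambda=\ln(3N^2)$.

**Duel.** Two rules $\pi,\pi'$ that together use at most $B$ sources can duel for $n$ rounds. In each round we observe the sources of both and follow one rule, chosen by a fair coin. Let $Q$ count the rounds in which they disagree. Let $W$ be the sum of $\pm(2y-1)$ over these rounds, where $y$ is the reward and the sign is positive when $\pi'$ was followed. We say that $\pi'$ *beats* $\pi$ if $W>\sqrt{2Q\lambda}$, and that $\pi$ beats $\pi'$ if $-W>\sqrt{2Q\lambda}$.

**Tournament.** All rules in a given set start active. The phases use duels of length $n=1,2,4,\dots$, and each phase has two passes.

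1. One active rule is made the incumbent. Each other active rule duels the current incumbent and replaces it if it beats it.
2. The final incumbent duels every other active rule and deactivates those it beats.

If only one rule remains, it is followed from then on.

**Combination.** Given $H$ learners and a number $\beta$, call each learner once. Afterwards, call the learner maximizing $(Y_i+\beta+\sqrt{N/H})/n_i$, where $n_i$ is its number of calls and $Y_i$ is its total reward. A learner advances only when called.

Figure 1 gives the algorithm, with $\theta=\Delta p^{2R}/2$ and $\beta(m)=2304\,m\lambda\Delta^{-2}(1+\log_2N)$.

```
j = min(floor(k/2), R),  s = min(B - R, R)
if j >= max(s, 1) then
    Follow each reduced rule for ceil(C ln N) rounds
    Keep the rules whose average reward is within θ/2 of the largest
    if j = R then follow any kept rule
    else combine the kept rules, with β = 0
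else
    Group the rules with |S| = R by the R - s smallest elements of S
    Give each group its own tournament
    if s = R then run the single tournament
    else combine the tournaments, with β = β(K^(M^R) D^s)
end if
```
Fig. 1: Pseudocode of SD

## V. Analysis of SD

### A. Preliminaries

The first lemma shows that limited independence leaves room for few nearly optimal rules.

**Lemma 1.** *Let $1\le j\le R$ and $k\ge2j$. At most $CD^{R-j}$ reduced rules have error less than $p^R/2$.*

*Proof.* Put $\zeta=p^R/(2R)$ and $\eta=\zeta/(KM^{2R})$. For each source choose an orthonormal basis of functions of that source which contains the constant $1$. For a set $U$, let $\phi_{U,i}$ range over the products of one nonconstant basis function from each source in $U$. By $2j$-wise independence, the functions $\phi_{U,i}$ with $|U|\le j$ are orthonormal.

Call $U$ *heavy for $T$* if $1\le|U|\le j$ and
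$$|\mathbb E[\phi_{U,i}\,\mathbb I(x_T=u,a^*=a)]|>\eta$$
for some $i,u,a$. The events indexed by $(u,a)$ form a partition. By Bessel's inequality, the squares of all these expectations sum to at most $1$. So each $T$ has at most $\eta^{-2}$ heavy sets.

Call $U\subseteq S$ *free in $S$* if $1\le|U|\le j$ and no subset of $U$ is heavy for $T=S\setminus U$. The expansion of $\mathbb I(x_U=v)$ in the basis has at most $M^R$ coefficients, each at most $1$ in absolute value. Hence a free set satisfies
$$|\mathbb P(x_U=v,x_T=u,a^*=a)-\mathbb P(x_U=v)\,\mathbb P(x_T=u,a^*=a)|\le M^R\eta.\tag{2}$$

Call a nonempty $S$ with $|S|\le R$ *regular* if each of its subsets of size $\min\{j,|S|\}$ contains a set free in $S$.

*Few sets are irregular.* Suppose $U_0\subseteq S$ has size $\min\{j,|S|\}$ and contains no free set. Start from $T=S\setminus U_0$, which has at most $R-j$ elements. While $T\ne S$, the set $S\setminus T\subseteq U_0$ is not free, so it contains a set heavy for $T$. Add that set to $T$. We reach $S$ in at most $j$ steps. Therefore at most $(D+1)^{R-j}(1+\eta^{-2})^j$ sets are irregular.

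*Regular sets have no rare values.* Let $S$ be regular. We claim that for all $W\subseteq S$ and all $w$,
$$\mathbb P(x_W=w)\ge p^{|W|}-|W|\zeta.\tag{3}$$
For $|W|\le j$ this follows from independence. Otherwise $W$ contains a free set $U$. Summing (2) over $a$ and over the values of $x_{S\setminus W}$ gives
$$\mathbb P(x_W=w)\ge p^{|U|}\,\mathbb P(x_{W\setminus U}=w_{W\setminus U})-\zeta,$$
and (3) follows by induction.

*Reduced rules on regular sets have large error.* Let $(S,g)$ be reduced with $S$ regular. Take a free set $U$ and put $T=S\setminus U$. There is a value $u$ of $x_T$ for which $g(u,\cdot)$ is not constant. For each $a$ choose $v_a$ with $g(u,v_a)\ne a$. By (2) and (3),
$$\mathrm{err}(S,g)\ge\sum_a\mathbb P(x_U=v_a,x_T=u,a^*=a)\ge p^{|U|}\mathbb P(x_T=u)-\zeta\ge p^R/2.$$
So every rule counted in the lemma has an empty or irregular set. Each set carries at most $K^{M^R}$ rules. □

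The *loss* of a round is $V^*$ minus its expected reward given the past.

**Lemma 2.** *Suppose a set of at most $m$ rules contains an optimal rule, and any two of its rules can duel. With probability at least $1-1/N$, its tournament has total loss at most $\beta(m)$ in the first $N$ rounds.*

*Proof.* Consider a duel of length $n$ with disagreement probability $q>0$. Given $Q$, the score $W$ is a sum of $Q$ independent variables in $[-1,1]$ with mean $\nu=(V(\pi')-V(\pi))/q$. By the Hoeffding and Chernoff bounds, except with probability $3e^{-\lambda}$, we have $|W-Q\nu|\le\sqrt{2Q\lambda}$, and also $Q\ge nq/2$ if $nq\ge8\lambda$. These statements hold in all of the first $N$ duels with probability at least $1-1/N$. Work on this event. A rule can then beat only a strictly worse rule, which is also true when $q=0$.

Put $\alpha_n=288\lambda/(\Delta^2n)$. Suppose $\mathrm{gap}(\pi)>\alpha_n$ and $\mathrm{gap}(\pi)\ge2\,\mathrm{gap}(\pi')$. Then
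$$\mathrm{gap}(\pi)/2\le V(\pi')-V(\pi)\le q\le\mathrm{err}(\pi)+\mathrm{err}(\pi')\le3\,\mathrm{gap}(\pi)/(2\Delta).$$
Hence $\nu\ge\Delta/3$ and $Q>72\lambda/\Delta^2$. It follows that $Q\nu>2\sqrt{2Q\lambda}$, so $\pi'$ beats $\pi$.

The optimal rule is never deactivated. During the first pass the incumbent's gap never increases, and it is at most $\alpha_n$ once the optimal rule has taken part. The second pass then removes every rule with gap above $2\alpha_n$. The next phase has at most $2m$ duels of length $2n$, so its loss is at most $8mn\alpha_n=2304\,m\lambda/\Delta^2$. The first phase has loss at most $2m$, and at most $1+\log_2N$ phases begin. □

**Lemma 3.** *Suppose one of $H$ learners has total loss at most $\beta$ in its first $N$ rounds, with probability at least $1-1/N$. The combination has regret at most $H(\beta+1)+2\sqrt{NH}+1$.*

*Proof.* Give each learner its own i.i.d. stream, and let $Y_i(n)$ be the total reward in its first $n$ rounds. Let learner 1 be the one in the hypothesis. Put $\gamma=\sqrt{N/H}$ and
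$$Z=\max_{1\le n\le N}\big(V^*-(Y_1(n)+\beta+\gamma)/n\big)^+\le1.$$
The quantity $nV^*-Y_1(n)$ is the total loss plus a martingale $\Lambda_n$ whose increments have conditional range at most $1$. For $z>0$, Hoeffding's lemma makes $\exp(8z\Lambda_n-8z^2n)$ a supermartingale. Ville's inequality gives $\mathbb P(\exists n:\Lambda_n\ge\gamma+nz)\le e^{-8\gamma z}$. Thus $\mathbb EZ\le1/(8\gamma)+1/N$.

If learner $i$ is called $n_i\ge2$ times in all, its index at its last call is at least $V^*-Z$. Hence
$$n_iV^*-Y_i(n_i)\le n_iZ+\beta+\gamma+1.$$
This also holds when $n_i\le1$. Sum over $i$ and take expectations. □

### B. Regret Bound without a Relevance Gap

Write $\bar G(\ell)=\ell^R\ln^2N+\mathbb I(t<R)\sqrt{N\ell^{R-t}}$.

**Theorem 1.** *Under Assumption 1, for any $\delta\ge0$, the regret of SD is at most $C\bar G(D)$. If $k\ge2R$, it is at most $CD^R\ln N$.*

*Proof.* Note that $\max\{j,s\}=\min\{t,R\}$.

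In the first branch, sampling takes at most $CD^R\ln N$ rounds. We may assume it ends before round $N$, since otherwise the claim is trivial. By Hoeffding's inequality, with probability at least $1-1/N$ all averages are accurate to within $\theta/5$. An optimal rule is then kept. Every kept rule has gap below $\theta$, and hence error below $p^{2R}/2$.

If $j<R$, Lemmas 1 and 3 give the bound. If $j=R$, every value of $x_{S\cup\mathcal R}$ has probability at least $p^{2R}$, so every kept rule has error zero.

In the second branch there are $H\le D^{R-s}$ groups, each with at most $K^{M^R}D^s$ rules. Two rules in one group use at most $R+s\le B$ sources. Some group contains an optimal rule, and $H\beta\le CD^R\ln^2N$. Apply Lemma 2, followed by Lemma 3 if $s<R$. □

### C. Regret Bounds with a Relevance Gap

**Theorem 2.** *Let $\delta>0$.*

*(i) If $k\ge2$, then $\mathrm{Reg}_N^*\le C[D\delta^{-2}\ln N+\bar G(L)]$.*

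*(ii) If $k\ge R+1$, then $\mathrm{Reg}_N^*\le CD\delta^{-2}\ln N$.*

*Proof.* Let $\omega_d=\max_{a,u}|\mathrm{Cov}(y_a,\mathbb I(x_d=u))|$. Relevant sources have $\omega_d\ge p\delta$. Try each pair of a source and an action for $\lceil C\delta^{-2}\ln N\rceil$ rounds. We may again assume that this ends before round $N$.

With probability at least $1-1/N$, every $\omega_d$ is estimated to within $p\delta/4$. Keep the sources whose estimate is at least $3p\delta/4$. All of $\mathcal R$ is kept, and every kept source has $\omega_d\ge p\delta/2$.

If $k\ge2$, centered indicators of different sources are orthogonal and have norm at most $1$. Bessel's inequality, applied to each $y_a$, gives $\sum_d\omega_d^2\le K$. So at most $CL$ sources are kept. Running SD on them proves (i).

If $k\ge R+1$, each $d\notin\mathcal R$ is independent of $x_{\mathcal R}$, so $\omega_d=0$. Exactly $\mathcal R$ is kept. These sources are mutually independent, so SD can be run on them with $k=2R$, at cost $C\ln N$. □

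### D. Lower Bounds

**Theorem 3.** *Assume (1). There are constants $D_0$ and $\delta_0>0$ such that, for $D\ge D_0$ and $0\le\delta\le\delta_0$:*

*(i) for every $k$, $\mathrm{Reg}_N^*\ge c\min\{N,D\delta^{-2},G(D)\}$;*

*(ii) for $k=1$, $\mathrm{Reg}_N^*\ge c\min\{N,G(D)\}$;*

*(iii) for $2\le k<R$, $\mathrm{Reg}_N^*\ge c\min\{N,G(L)\}$.*

We will make many sets of sources reveal the best action through a parity. One set is always right, and the others are rarely wrong. These rare errors must stay invisible to a decision maker who observes the right set and $t$ further sources. Property (c) below ensures this.

**Lemma 4.** *Let $0\le t<R\le\ell$. There are binary vectors $h_1,\dots,h_\ell,\sigma$ and a family $\mathcal F$ of at least $c\ell^{R-t}$ subsets of $[\ell]$, each of size $R$, such that over $\mathbb F_2$:*

*(a) any $2t+1$ or fewer of the $h_d$ are linearly independent;*

*(b) $\sum_{d\in S}h_d=\sigma$ for $S\in\mathcal F$, and $\sigma$ is not a sum of fewer than $R$ of the $h_d$;*

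*(c) if $S\in\mathcal F$, $S\subseteq O\subseteq[\ell]$ and $|O|\le R+t$, the vectors $(h_d)_{d\in O}$ are linearly independent;*

*(d) each $d$ lies in at most $\ell^{R-t-1}$ members of $\mathcal F$.*

*Proof.* Take distinct nonzero elements $\alpha_d$ of a field of characteristic two and size at most $2\ell$. View $g_d=(\alpha_d,\alpha_d^3,\dots,\alpha_d^{2t-1})$ as a binary vector, empty if $t=0$. No nonempty set of at most $2t$ of the $g_d$ sums to zero. Otherwise, by squaring, its power sums of orders $1,\dots,2t$ would all vanish, contradicting the nonsingularity of a Vandermonde matrix.

Color $[\ell]$ with $R$ colors, using each at least $\lfloor\ell/R\rfloor$ times. Let $e_d\in\mathbb F_2^R$ indicate the color of $d$. Let $\xi_d\in\mathbb F_2^{R+1}$ be independent and uniform, and put $h_d=(e_d,g_d,\xi_d)$. A set with zero sum has even size, so (a) holds.

A *transversal* is a set with one element of each color. Call a transversal $S$ *bad* if $\sum_{d\in W}h_d=0$ for some nonempty $W$ with $|W\setminus S|\le t$. Given $W\cap S$, the equation $\sum_{d\in W}g_d=0$ has at most one solution $W\setminus S$ of size at most $t$. So there are at most $2^R$ candidates for $W$, and they do not depend on $\xi$. Each satisfies $\sum_{d\in W}\xi_d=0$ with probability $2^{-R-1}$. We can therefore fix $\xi$ so that at least half of the transversals are good.

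The sums of transversals take at most $2^{R+1}(2\ell)^t$ values. Let $\sigma$ be the most common sum among good transversals, and let $\mathcal F$ consist of the good transversals with that sum. This gives the size bound and (c). The color part of $\sigma$ is all ones, which gives (b). By (a), two members of $\mathcal F$ cannot share $R-t$ elements, which gives (d). □

**Hard instances.** The actions are $\pm1$. For $d\le\ell$, source $d$ is a pair $x_d=(v_d,w_d)$ of signs. Any other sources are independent fair signs, which we treat as internal randomness of the policy. Write $\chi_S(v)=\prod_{d\in S}v_d$.

Fix $\varepsilon\in(0,1]$. We use either the family of Lemma 4, when $t<R$, or the family of all $R$-subsets of $[\ell]$. The latter is used only with $\varepsilon=1$. In both cases, with $H=|\mathcal F|$, each source lies in at most $CH/\ell$ members.

First draw $w$ and a sign $b$ according to one row of Table II. In every row, $\mathbb P(b=1\mid w)\in[1/4,3/4]$.

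| Type | Used for | Law of $w$ | $\mathbb E(b\mid w)$ | $\rho$ | $\ell$ |
|---|---|---|---|---|---|
| I | any $k$ | uniform | $0$ | $\delta$ | $D$ |
| II | $k=1$ | one fair sign, repeated | $w_1/2$ | $0$ | $D$ |
| III | $2\le k<R$ | uniform | $\mathrm{Maj}(w)/2$ | $0$ | largest odd integer $\le L/512$ |

TABLE II: The three types of hard instance. Maj denotes majority.

For $S\in\mathcal F$, the instance $P_S$ continues as follows.

- With probability $1-\varepsilon$ the round is *coded*. Draw a binary vector $z$ uniformly subject to $(-1)^{\langle\sigma,z\rangle}=b$, and set $v_d=(-1)^{\langle h_d,z\rangle}$.
- Otherwise the round is *plain*. Draw $v$ uniformly subject to $\chi_S(v)=b$.
- The reward $y_a$ is Bernoulli, with mean $3/4$ if $a=b$ and $1/4+2\rho\sum_{d\in S}w_d$ otherwise.

The reference law $P_0$ differs in two ways. In plain rounds $v$ is uniform, and action $-b$ has mean $1/4$. It need not satisfy Assumption 1.

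We check Assumption 1 for $P_S$, taking $\delta_0\le1/(32R)$.

*Part (i).* We always have $b=\chi_S(v)$, so the means depend only on $x_S$. If $|T|<R$, then $v_T$ is independent of $(w,b)$, by (b) in coded rounds. So $x_T$ does not determine the best action $b$, and $S$ is minimal.

*Part (ii).* Note that $k\le2t+1$. In Type I, $v$ is independent of $w$. It is uniform in plain rounds, and $k$-wise uniform in coded rounds by (a). In Type III, $v_T$ is uniform and independent of $w$ whenever $|T|\le k$, by (a) and (b).

*Part (iii).* The action gap is at least $3/8$. In each kind of round, $v_d$ either equals $b$ or is a fair sign independent of $(w,b)$. So each source value has probability at least $1/8$.

*Part (iv).* If $R=1$, the relevance gap is at least $1/8$. If $R\ge2$, it is $\delta$, $1/8$ and $\mathbb E[w_1\mathrm{Maj}(w)]/8$ in the three types. For Type III,
$$\mathbb E[w_1\mathrm{Maj}(w)]=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge(2\ell)^{-1/2}\ge16\delta.\tag{4}$$

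**Lemma 5.** *There are constants $c_1>0$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $\varepsilon\le c_1\min\{\sqrt{H/N},\,\ell/(\rho^2N)\}$, every policy has regret at least $c\varepsilon N$ on average over the instances $P_S$.*

*Proof.* It suffices to consider deterministic policies. Consider a round with selected set $O$ and action $a$, and put $m=P_0(b\ne a\mid x_O)$. The plain rounds alone give $m\ge\kappa\varepsilon$, where $\kappa=2^{-B-2}$. We claim that
$$P_S(b\ne a\mid x_O)\ge m-\tfrac32\varepsilon\,\mathbb I(S\subseteq O).\tag{5}$$
We also claim that, given the past, the observations in this round satisfy
$$\mathrm{KL}(P_0\|P_S)\le C\varepsilon^2\,\mathbb I(S\subseteq O)+C\rho^2|S\cap O|\,\mathbb E_0m.\tag{6}$$
All reward means lie in $[1/8,3/4]$, so a Bernoulli divergence is at most ten times the squared difference of the means.

Suppose $S\not\subseteq O$. Then $(w,b,v_O)$ has the same law under $P_0$ and $P_S$, which gives (5). Given $x_O$, the reward means differ by $2\rho m\sum_{d\in S\cap O}w_d$. This uses the independence of $w$ and $(b,v)$ when $\rho\ne0$. Inequality (6) follows.

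Suppose $S\subseteq O$, and let $r=\chi_S(v)$. Since $B\le R+t$, property (c) shows that under $P_S$, given $(w,b)$, the vector $v_O$ is uniform on $\{r=b\}$. Under $P_0$ it has this law with probability $1-\varepsilon/2$, and is uniform on $\{r=-b\}$ otherwise. For a fixed value of $x_O$, let
$$\varrho=\mathbb P(b=-r\mid w_O)/\mathbb P(b=r\mid w_O)\in[1/3,3].$$
The likelihood ratio $P_0(x_O)/P_S(x_O)$ equals $1-\varepsilon/2+\varepsilon\varrho/2$. It is within $\varepsilon$ of $1$, so $x_O$ contributes at most $\varepsilon^2$ to the divergence. Moreover,
$$P_0(b\ne r\mid x_O)=\frac{\varepsilon\varrho/2}{1-\varepsilon/2+\varepsilon\varrho/2}\le\min\{\tfrac32\varepsilon,\tfrac34\}.$$
Thus $|m-\mathbb I(a\ne r)|\le3\varepsilon/2$ and $\mathbb I(a\ne r)\le4m$. Since $b=r$ under $P_S$, (5) follows. The reward means differ by at most $\varepsilon+8\rho Rm$, which gives (6).

Let $m_n$ be the value of $m$ in round $n$, and let $\tau$ be the first round with $\sum_{n\le\tau}m_n\ge\kappa\varepsilon N$. Then $\tau\le N$, and this sum is at most $\kappa\varepsilon N+1$. Let $T_S$ count the rounds $n\le\tau$ with $S\subseteq O_n$.

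A set $O$ contains at most $2^B$ members of $\mathcal F$, and the average of $|S\cap O|$ over $\mathcal F$ is at most $C/\ell$. By (6) and the chain rule, the divergence between the histories stopped at $\tau$, averaged over $S$, is at most
$$J=C\big[\varepsilon^2N/H+\rho^2(\varepsilon N+1)/\ell\big].$$
Pinsker's and Jensen's inequalities give
$$\frac1H\sum_S\mathbb E_ST_S\le N\big(2^B/H+\sqrt{J/2}\big)\le\kappa N/3,$$
provided $c_1$ is small and $\ell_0$ is large. By (5), the expected number of wrong actions under $P_S$ is at least $\kappa\varepsilon N-\frac32\varepsilon\,\mathbb E_ST_S$. Its average over $S$ is at least $\kappa\varepsilon N/2$, and each wrong action costs at least $3/8$. □

*Proof of Theorem 3.* Choose $D_0$ and $\delta_0$ so that $\ell$ is large in all three types. Put $\Gamma=\ell/\rho^2$.

Apply Lemma 5 to the family of all $R$-subsets, with $\varepsilon=1$, over the first $\min\{N,\lfloor c_1^2H\rfloor,\lfloor c_1\Gamma\rfloor\}$ rounds. This gives regret at least $c\min\{N,\Gamma,\ell^R\}$.

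If $t<R$, also apply it to the family of Lemma 4, with $\varepsilon=\min\{1,c_1\sqrt{H/N},c_1\Gamma/N\}$. This gives $c\min\{N,\Gamma,\sqrt{N\ell^{R-t}}\}$.

The larger bound is at least $c\min\{N,\Gamma,G(\ell)\}$. Types I, II and III yield (i), (ii) and (iii). □

## VI. Extension to R-wise Independent Sources

In Type III the relevant sources are dependent on one another, so the case $k=R$ needs different instances.

**Theorem 4.** *Assume (1), and let $k=R\ge2$. For suitable constants $D_0,\delta_0>0$, all $D\ge D_0$ and all $0\le\delta\le\delta_0$, we have $\mathrm{Reg}_N^*\ge c\min\{N,L^R\}$. If $B<2R$, we also have $\mathrm{Reg}_N^*\ge\sqrt N/48$.*

*Proof.* *First bound.* Take $\ell$ as in Type III and $w$ uniform. Put $\psi=\mathrm{Maj}(w)/4$ and, for an $R$-set $S\subseteq[\ell]$, put $\psi_S=\mathbb E(\psi\mid w_S)$. Draw a sign $b$ with $\mathbb E(b\mid w)=\psi-\psi_S\in[-1/2,1/2]$. Draw $v$ uniformly subject to $\chi_S(v)=b$. Let $x_d=(v_d,w_d)$, and let the rewards be Bernoulli with means
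$$\mu_a=\tfrac12+\tfrac a4(b+\psi_S).$$
These depend only on $x_S$. The best action is $b$, with gap at least $3/8$.

Since $\mathbb E(b\mid w_S)=0$, the vector $x_S$ is uniform. If $S\not\subseteq O$, then $v_O$ is uniform and independent of $(w,b)$. In that case $x_O$ is uniform, each action is wrong with conditional probability at least $1/4$, and
$$\mathbb E(y_a\mid x_O)=\tfrac12+\tfrac a4\,\mathbb E(\psi\mid w_O).\tag{7}$$
So the sources are $R$-wise independent and $S$ is minimal. By (4) and (7), the relevance gap is at least $\delta$.

The right side of (7) does not involve $S$. Until a superset of $S$ is selected, the history therefore follows a law common to all $S$. Let $N'=\min\{N,\lfloor2^{-B-1}\binom\ell R\rfloor\}$. For uniformly random $S$, with probability at least $1/2$ none of the first $N'$ selections contains $S$. The average regret is at least $3N'/64$.

*Second bound.* Take disjoint $R$-sets $S_1,S_2$, and let all other sources be independent fair signs. Define $q$ by $(1-q)^R=3/4$, so that $1/(4R)\le q\le1/4$. Put $\varepsilon=1/(6\sqrt N)$.

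Mark each source in $S_1\cup S_2$ independently with probability $q$. If any source is marked, set $b_1=b_2=1$. Otherwise give the values $(1,1),(-1,-1),(1,-1),(-1,1)$ of $(b_1,b_2)$ the probabilities
$$\tfrac13-\varepsilon,\quad\tfrac23-\varepsilon,\quad\varepsilon,\quad\varepsilon.$$
Draw signs $v$ uniformly subject to $\chi_{S_i}(v)=b_i$ for $i=1,2$. Source $d$ shows $*$ if it is marked and $v_d$ otherwise.

Then $b_i=f(x_{S_i})$, where $f$ equals $1$ if some argument is $*$ and equals the product of its arguments otherwise. In instance $i$ the rewards are Bernoulli with means $\frac12+\frac a4f(x_{S_i})$. The law of $x$ is the same in both instances.

The sources are $R$-wise independent. If $T$ contains neither $S_1$ nor $S_2$, then $v_T$ is uniform given the marks. If $S_i$ contains a mark, its unmarked signs are uniform. Given that $S_i$ has no mark, $b_i=-1$ with probability $\frac34\cdot\frac23=\frac12$, so its signs are again uniform.

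In particular, $x_{S_i}$ has full support, and $S_i$ is minimal because $f$ depends on every argument. We also have
$$\mathbb Ef=1-(1-q)^R,\qquad\mathbb E(f\mid x_d=*)=1,\qquad\mathbb E(f\mid x_d=\pm1)=1-(1-q)^{R-1}.$$
The relevance gap is therefore at least $q(1-q)^{R-1}/4\ge3/(64R)\ge\delta$. Both instances satisfy Assumption 1.

Since $B<2R$, a selected set $O$ misses part of one block, say $S_2$. Given the marks and $b_1$, the vector $x_O$ is then independent of $b_2$. Hence $\mathbb P(b_1\ne b_2\mid x_O)\le3\varepsilon$. The conditional reward means in the two instances lie in $[1/4,3/4]$ and differ by at most $3\varepsilon/2$. The total divergence is at most $12\varepsilon^2N=1/3$, so the laws of the histories are within total variation $1/2$.

For any fixed map from observed values to actions, the error probabilities in the two instances sum to at least $\mathbb P(b_1\ne b_2)=9\varepsilon/8$. Each error costs $1/2$. So the two regrets sum to at least $\varepsilon N/4=\sqrt N/24$. □

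**Corollary 1.** *Assume (1), $D\ge D_0$ and $0\le\delta\le\delta_0$. If $\Psi$ is the applicable rate in Table I, then*
$$c\min\{N,\Psi\}\le\mathrm{Reg}_N^*\le C\min\{N,\Psi\ln^2N\},$$
*where the row $k=R$ supplies separate lower and upper rates. In particular, for fixed $D$ and $\delta>0$, the minimax regret is $O(\ln^2N)$ if $k\ge R+1$ or $B\ge2R$, and $\Theta(\sqrt N)$ otherwise. For $\delta=0$ the same holds with $k\ge2R$ in place of $k\ge R+1$.*

*Proof.* Combine Theorems 1–4. For $2\le k\le R$, the upper bound comes from Theorem 1 if $L=D$ and from Theorem 2(i) otherwise. The term $DL$ in the lower bound comes from Theorem 3(i), since $DL\le\min\{D\delta^{-2},D^R\}$. □

The logarithms in Theorem 1 do not multiply the square root. So for $\delta=0$, $t<R$ and $N\ge D^{R+t}\ln^4N$, the minimax regret is $\Theta(\sqrt{ND^{R-t}})$.

**Corollary 2.** *Let $R\ge2$, $B<2R$ and $D\ge2R$. There are two fixed instances, with fully independent sources and positive relevance and action gaps, that have the following property. For every policy and every $N$, one of them has a sequence $x^N=(x_1,\dots,x_N)$ of positive probability on which the conditional regret is at least $\sqrt N/48$.*

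*Proof.* In the second construction of Theorem 4, neither the source marginals nor the law of the rewards given $x$ depends on $N$. Keep both, and make the sources independent. The gaps are unchanged, because $x_{S_i}$ already had a product law.

The regret given $x^N$ depends only on the policy and on the law of the rewards given $x$. Its average under the dependent law is at least $\sqrt N/48$ for one of the instances, so some sequence attains that bound. Every sequence has positive probability under the product law. □

Theorem 1 of [Atan and van der Schaar, n.d.] asserts a bound $A_1\ln N+A_2$ on this conditional regret with probability one, for $B=R$. By Corollary 2, no policy satisfies that statement when $R\ge2$. This does not contradict their bound averaged over independent sources.

## VII. Conclusion and Future Work

With a relevance gap and fewer than $2R$ observations, the independence assumption behind logarithmic regret can be weakened to $(R+1)$-wise independence, but not to $R$-wise independence. Without a relevance gap, the rate is governed by the single number $\max\{\lfloor k/2\rfloor,B-R\}$.

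One case remains incomplete. For $k=R\ge2$ and $B<2R$, our bounds match when $\delta=0$ or $\delta$ is a fixed constant. In between, the coefficient of $\sqrt N$ is known only to lie between orders $1$ and $L^{(R-t)/2}$. We have also not optimized the constants, which grow quickly with $R$ and $M$, and our policies need to know the parameters of Assumption 1. Adapting to an unknown order of independence is a natural next question.

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7:567–583, 1986.

O. Atan and M. van der Schaar. Discover relevant sources: A multi-armed bandit approach. Manuscript, University of California Los Angeles, n.d.

O. Atan and M. van der Schaar. Data-driven online decision making with costly observations. arXiv:1602.03600, 2016.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

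P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56:277–298, 1998.

A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 26:37–43, 1980.

E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. arXiv:2110.14485, 2021.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *International Conference on Machine Learning*, pages 280–287, 2014.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. In *Advances in Neural Information Processing Systems*, 2022.
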